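\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\diff}{\,\mathrm d}

\title{Gaussian Mixture Approximation in Hilbert Spaces\\ via a Single Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian mixtures are used to model functional and other Hilbert-space-valued data. L\'opez-Montero, \'Alvarez-L\'opez and Matabuena proved that finite Gaussian mixtures are dense in the Wasserstein spaces over a separable Hilbert space, and that $K$ components approximate any law within $2/\sqrt K$ in Maximum Mean Discrepancy (MMD). We give a simpler, self-contained proof of both statements from one construction: round a sample to the nearest of $n$ fixed points and add one-dimensional Gaussian noise. Each statement reduces to one application of dominated convergence to real random variables. No kernel mean embedding, weak convergence theorem, or triangle inequality between measures is needed. A variant of the construction handles time-varying mixtures.
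\end{abstract}

\section{Introduction}\label{sec:intro}

Curves, images and signals are often treated as random elements of a Hilbert space. To cluster such data without a reference density, L\'opez-Montero, \'Alvarez-L\'opez and Matabuena \cite{LAM} fit Gaussian mixtures by minimizing the MMD \cite{Gretton}. Their main approximation theorem \cite[Proposition~3]{LAM} shows that this model can come arbitrarily close to any distribution, at an MMD rate that does not depend on the dimension. The purpose of this note is to reprove that theorem, with the same hypotheses and conclusions, by more elementary means.

\paragraph{Model and objective.}
Let $\X\ne\{0\}$ be a separable real Hilbert space. Following \cite{LAM}, a mixture with $K$ components is a measure
\begin{equation}\label{eq:model}
Q=\sum_{k=1}^K\pi_k\,\mathcal N(m_k,\mathcal K_k),\qquad \pi\in\Delta^{K-1},\quad m_k\in\X,
\end{equation}
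where each $\mathcal K_k$ is a \emph{nonzero} covariance operator (self-adjoint, positive semidefinite and of finite trace). Components may coincide or have finite rank, but cannot be point masses. We compare a target $P$ with $Q$ through
\begin{align}
W_p^p(P,Q)&=\inf\bigl\{\E\|X-Y\|^p : X\sim P,\ Y\sim Q\bigr\},\label{eq:W}\\
\MMD_\kappa^2(P,Q)&=\iint\kappa\diff P\diff P-2\iint\kappa\diff P\diff Q+\iint\kappa\diff Q\diff Q.\label{eq:mmd}
\end{align}
The infimum runs over all couplings, and $\kappa\colon\X\times\X\to\mathbb R$ is a bounded continuous positive-definite kernel. These two definitions are all that we use about $W_p$ and the MMD.

\paragraph{Notation.}
The norm and inner product of $\X$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $e\otimes e$ is the operator $h\mapsto\langle e,h\rangle e$. The Borel laws on $\X$ form the set $\mathcal P(\X)$, and those with $\int\|x\|^p\diff P<\infty$ form $\mathcal P_p(\X)$. Probability vectors of length $K$ form $\Delta^{K-1}$. We write $a_+=\max(a,0)$.

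\subsection{Contributions and paper organization}

\begin{itemize}[leftmargin=*]
\item \textbf{One construction for both distances.} Section~\ref{sec:construction} writes any random element of $\X$ as a pointwise limit of random elements whose laws are finite Gaussian mixtures. Wasserstein density follows directly.

\item \textbf{A scalar proof of the MMD rate.} We draw $K$ components from those same mixtures and average \eqref{eq:mmd} over the finitely many outcomes. Section~\ref{sec:theory} states the theorem and compares this proof with the original one.

\item \textbf{Time-varying mixtures.} A softened rounding rule gives the uniform-in-time approximation of \cite[Proposition~8]{LAM}, using a dictionary of components fixed in advance (Appendix~\ref{app:time}).
\end{itemize}
The proofs are completed in Appendix~\ref{app:proofs}.

\subsection*{Related work}

\emph{Mixture models.}
The closest work is \cite{LAM}, which contains the only earlier proof of the full theorem that we know. For each of the two distances, it first finds an atomic approximation and then smooths the atoms. The use of small Gaussian noise, and the example of a rank-one covariance, are taken from there. Wasserstein density had been shown on $\mathbb R^d$ by Delon and Desolneux \cite{DD}, who allow point masses, and on $\mathbb R$ by Tang et al.\ \cite{Tang}. Both adapt the covering argument of \cite[Theorem~6.18]{Villani}.

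\emph{Quantization.}
Rounding to the nearest of the first $n$ terms of a dense sequence, followed by dominated convergence, is the standard proof that quantization errors vanish. We borrow it from Graf, Luschgy and Pag\`es \cite[Section~2]{GLP}.

\emph{Sampling of convex combinations.}
Shortening a convex combination by random sampling is Maurey's method \cite{Pisier}, which \cite{LAM} applies to the kernel mean embedding of $P$. The order followed here, first approximating by a finite combination and then sampling its terms, is that of Barron \cite[Lemma~1]{Barron}. The scalar form of the computation is the formula for the mean of a quadratic form under multinomial sampling, used in optimization over the simplex by Nesterov \cite{Nesterov} and by de Klerk, Laurent and Sun \cite[Section~2]{KLS}.

These devices are classical, and we prove what we need of them. Our contribution is to combine them so that one sequence serves for both parts of the theorem and the auxiliary results used in \cite{LAM} drop out.

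\section{Mixture construction}\label{sec:construction}

Fix a unit vector $e\in\X$ and a dense sequence $(x_j)_{j\ge1}$ in $\X$ with $x_1=0$. Let $\xi$ be a real standard normal variable. For $1\le j\le n$, the law of $x_j+\xi e/n$ is
\[
\nu_{n,j}\coloneqq\mathcal N\bigl(x_j,\,n^{-2}e\otimes e\bigr),
\]
an admissible component in \eqref{eq:model}. The function $d_n(x)\coloneqq\min_{j\le n}\|x-x_j\|$ is at most $\|x\|$ and decreases to $0$ at every $x$.

Given $P\in\mathcal P(\X)$, take $X\sim P$ independent of $\xi$. Let $Z_n$ be the least $j\le n$ with $\|X-x_j\|=d_n(X)$, and set
\[
Y_n\coloneqq x_{Z_n}+\frac{\xi}{n}\,e.
\]
The label $Z_n$ is a Borel function of $X$, so it is independent of $\xi$. Hence $Y_n$ has the law
\begin{equation}\label{eq:Rn}
R_n\coloneqq\sum_{j=1}^n\pi_{n,j}\,\nu_{n,j},\qquad \pi_{n,j}\coloneqq\mathbb P(Z_n=j),
\end{equation}
which is of the form \eqref{eq:model} and has moments of all orders. Since $\|Y_n-X\|\le d_n(X)+|\xi|/n$, we have
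\begin{equation}\label{eq:key}
Y_n\to X\ \text{ pointwise},\qquad \|Y_n-X\|\le\|X\|+|\xi|.
\end{equation}
No moment of $P$ has been assumed.

\section{Approximation theory}\label{sec:theory}

\begin{prop}[Wasserstein and MMD density {\cite[Proposition~3]{LAM}}]\label{prop:main}
On any separable Hilbert space $\X\neq\{0\}$, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $1\le p<\infty$, every $P\in\mathcal P_p(\X)$ is a $W_p$-limit of mixtures \eqref{eq:model}.
\item Suppose that $\kappa$ is continuous and positive-definite, with $\kappa(x,x)\le1$ for all $x$. Given $P\in\mathcal P(\X)$ and an integer $K\ge1$, some mixture $Q_K$ as in \eqref{eq:model}, with $K$ components, satisfies
\[
\MMD_\kappa(P,Q_K)\le\frac2{\sqrt K}.
\]
\end{enumerate}
\end{prop}

In part~(i), the approximants are the $R_n$ themselves. In part~(ii), we give equal weight to $K$ components drawn independently from $R_n$. Pairs of different draws contribute to \eqref{eq:mmd} like independent copies of $Y_n$, which converge to independent copies of $X$. The remaining pairs have total weight $1/K$, and this is the source of the rate. The proof is in Appendix~\ref{app:main}.

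\paragraph{Comparison with the original proof.}
Table~\ref{tab:comparison} lists the ingredients of the proof in \cite{LAM}. Its first two rows could also be dealt with inside that proof, by inserting the argument of \cite{GLP} and specializing to rank-one noise. The other rows reflect the change of structure. Because our approximants are Gaussian mixtures from the outset, there is no intermediate atomic measure, and no smoothing error to estimate separately in each distance. Because the sampling takes place in the finite set $\{1,\dots,n\}$, it involves only finite sums of real numbers.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Proposition~\ref{prop:main}.}\label{tab:comparison}
\begin{tabular}{@{}ll@{}}
\toprule
Proof in \cite{LAM} & This proof\\
\midrule
Density of finitely supported laws in $\mathcal P_p$ (quoted) & Pointwise bound \eqref{eq:key}\\
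Fernique's theorem & $\E|\xi|^p<\infty$ for a real normal $\xi$\\
Two atomic approximations, each then smoothed & One sequence $Y_n$\\
Triangle inequalities for $W_p$ and the MMD & Not used\\
Variance of a Hilbert-space-valued mean embedding & Averaging \eqref{eq:mmd} over labels\\
Weak convergence implies MMD convergence (quoted) & Dominated convergence\\
\bottomrule
\end{tabular}
\end{table}

\section{Final remarks}

Both parts of the approximation theorem follow from the pointwise statement \eqref{eq:key}. The estimates use only the norm of $\X$, so they hold equally in a nonzero separable Banach space, with $\nu_{n,j}$ defined as the law of $x_j+\xi e/n$. Positive-definiteness enters the bound on \eqref{eq:mmd} only through $|\kappa|\le1$.

The proof also shows that the constant $2$ in part~(ii) can be replaced by any number larger than $\sqrt{1-c}$, where $c=\iint\kappa\diff P\diff P$; see \eqref{eq:limit}. The Gaussian kernels used in \cite{LAM} are pointwise positive, so $c>0$ and the bound $1/\sqrt K$ holds for them. This refinement is a by-product, and could also be obtained by tracking constants in the original argument.

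\appendix

\paragraph{Appendix organization.}
Appendix~\ref{app:background} recalls two definitions, Appendix~\ref{app:time} states the temporal result, and Appendix~\ref{app:proofs} proves both propositions.

\section{Background}\label{app:background}

\paragraph{Gaussian measures.}
A random element $Y$ has law $\mathcal N(m,\mathcal K)$ when, for each $h\in\X$, the variable $\langle Y,h\rangle$ is normal with mean $\langle m,h\rangle$ and variance $\langle\mathcal Kh,h\rangle\ge0$. For $Y=x_j+\xi e/n$ these are $\langle x_j,h\rangle$ and $n^{-2}\langle e,h\rangle^2$. The covariance is therefore $n^{-2}e\otimes e$, whose trace is $n^{-2}\neq0$.

\paragraph{Kernels.}
A symmetric function $\kappa$ is positive-definite when all matrices $(\kappa(y_i,y_j))_{i,j}$ are positive semidefinite. The $2\times2$ case gives $\kappa(x,y)^2\le\kappa(x,x)\kappa(y,y)$, so $|\kappa|\le1$ in Proposition~\ref{prop:main}(ii).

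\section{Time-varying mixtures}\label{app:time}

In the temporal model of \cite{LAM}, only the weights depend on time. The next result contains \cite[Proposition~8]{LAM}, and shows that the components of Section~\ref{sec:construction} serve for every curve. It is not needed for Proposition~\ref{prop:main}.

\begin{prop}[Uniform approximation of curves]\label{prop:time}
Let $1\le p<\infty$ and let $t\mapsto P(t)$ be a $W_p$-continuous map from $[0,T]$ to $\mathcal P_p(\X)$. There are continuous maps $\pi_n\colon[0,T]\to\Delta^{n-1}$ such that
\[
\sup_{t\in[0,T]}W_p\Bigl(P(t),\sum_{j=1}^n\pi_{n,j}(t)\,\nu_{n,j}\Bigr)\xrightarrow{n\to\infty}0.
\]
\end{prop}

As in \cite{LAM}, continuity of the weights comes from a partition of unity. Here it is an explicit partition of $\X$, of the kind used in Schauder projections, instead of a partition of a compact set of measures. The proof is in Appendix~\ref{app:timeproof}.

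\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Let $X$, $Y_n$ and $R_n$ be as in Section~\ref{sec:construction}.

\emph{Proof of (i).}
The pair $(X,Y_n)$ couples $P$ and $R_n$, and $(\|X\|+|\xi|)^p$ is integrable. By \eqref{eq:key} and dominated convergence,
\[
W_p^p(P,R_n)\le\E\|X-Y_n\|^p\longrightarrow0.
\]

\emph{Proof of (ii).}
Let $(X',\xi')$ be an independent copy of $(X,\xi)$, build $Y_n'$ from it in the same way, and put $c\coloneqq\E\kappa(X,X')$. For each $n$, draw labels $A_1,\dots,A_K$ independently from the weights $(\pi_{n,j})_{j\le n}$, and set
\[
\widehat Q_n\coloneqq\frac1K\sum_{k=1}^K\nu_{n,A_k}.
\]
This random measure has finitely many possible values, each of the form \eqref{eq:model}. By \eqref{eq:Rn}, the average of $\nu_{n,A_k}$ over the labels is $R_n$. By independence, the average of $\nu_{n,A_k}\otimes\nu_{n,A_s}$ is $R_n\otimes R_n$ when $k\ne s$.

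Now expand \eqref{eq:mmd} with $Q=\widehat Q_n$. Its last integral splits into $K^2$ terms indexed by $(k,s)$. Each of the $K$ terms with $k=s$ is at most $1/K^2$, because $\kappa\le1$. Averaging over the labels gives
\[
\E\,\MMD_\kappa^2(P,\widehat Q_n)\le c-2\,\E\kappa(X,Y_n')+\Bigl(1-\frac1K\Bigr)\E\kappa(Y_n,Y_n')+\frac1K.
\]
Since $\kappa$ is continuous and $|\kappa|\le1$, both expectations on the right tend to $c$, by \eqref{eq:key} and dominated convergence. Therefore
\begin{equation}\label{eq:limit}
\limsup_{n\to\infty}\E\,\MMD_\kappa^2(P,\widehat Q_n)\le\frac{1-c}{K}\le\frac2K<\frac4K.
\end{equation}
For $n$ large the average is below $4/K$, so some value $Q_K$ of $\widehat Q_n$ has $\MMD_\kappa(P,Q_K)<2/\sqrt K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:time}}\label{app:timeproof}

\begin{proof}
Let $f\ge0$ be $L$-Lipschitz on $\X$ and let $1\le q\le p$. For every coupling $(U,V)$ of $P(s)$ and $P(t)$, the inequalities of Minkowski and Jensen give
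\[
\bigl|\|f\|_{L^q(P(s))}-\|f\|_{L^q(P(t))}\bigr|\le L\,\bigl(\E\|U-V\|^p\bigr)^{1/p}
\]
(compare \cite[(2.7)]{GLP}). Taking the infimum over couplings shows that
\begin{equation}\label{eq:cont}
t\mapsto\|f\|_{L^q(P(t))}\quad\text{is continuous.}
\end{equation}

For $j\le n$, define
\[
g_{n,j}(x)\coloneqq\Bigl(d_n(x)+\frac1n-\|x-x_j\|\Bigr)_+,\qquad
w_{n,j}\coloneqq\frac{g_{n,j}}{\sum_{i\le n}g_{n,i}},\qquad
\pi_{n,j}(t)\coloneqq\int w_{n,j}\diff P(t).
\]
The $g_{n,j}$ are Lipschitz with values in $[0,1/n]$, and at each $x$ at least one of them equals $1/n$. Hence the $w_{n,j}$ are Lipschitz, nonnegative and sum to $1$. By \eqref{eq:cont} with $q=1$, the map $\pi_n\colon[0,T]\to\Delta^{n-1}$ is continuous.

Fix $t$. Draw $X\sim P(t)$, then a label $Z$ with $\mathbb P(Z=j\mid X)=w_{n,j}(X)$, and take $\xi$ independent of $(X,Z)$. The element $x_Z+\xi e/n$ has law $\sum_j\pi_{n,j}(t)\nu_{n,j}$. Almost surely $g_{n,Z}(X)>0$, so $\|X-x_Z\|\le d_n(X)+1/n$. Minkowski's inequality yields
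\[
W_p\Bigl(P(t),\sum_{j=1}^n\pi_{n,j}(t)\,\nu_{n,j}\Bigr)\le\|d_n\|_{L^p(P(t))}+\frac{1+(\E|\xi|^p)^{1/p}}{n}.
\]
Since $d_n$ is $1$-Lipschitz, the first term on the right is continuous in $t$ by \eqref{eq:cont}. For each $t$ it decreases to $0$ as $n\to\infty$, by dominated convergence. Dini's theorem makes this convergence uniform on $[0,T]$.
\end{proof}

\end{document}
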